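\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{opt}}

\title{Randomised Inverse Scale Space Flows Learn Barron Functions\\ with an Optimal Number of Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The inverse scale space flow has been proposed for representing a Barron function by a sparse measure, but the existing analysis bounds the loss and not the number of neurons. This paper bounds the number of neurons. Started from zero on exact data, the flow can have infinitely many. Started from a Gaussian initial condition, it has $O(t)$ neurons and excess loss $O(1/t)$ at time $t$, for every Lipschitz activation and in every dimension. With a slowly decaying Gaussian perturbation of the data, the ReLU flow keeps the loss $O(1/t)$ with only $O(t^{d/(d+3)})$ neurons and an almost minimal Barron norm. This is the optimal $N$-term rate $N^{-1/2-3/(2d)}$. On $n$ samples with Gaussian label noise nothing has to be added: the early stopped flow attains the minimax rate $n^{-(d+3)/(2d+3)}$ and uses $O(n^{d/(2d+3)})$ neurons throughout its trajectory. No source condition, incoherence or sparsity of the target is assumed.
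\\ \\
\textbf{keywords:} Barron Space, Inverse Scale Space, Sparse Neural Networks, $N$-term Approximation, Small Ball Probabilities
\end{abstract}

\section{Introduction}
Bregman methods train a network by starting with few neurons and activating more as they are needed (Bungert et al., 2022). Their appeal is that the method chooses the architecture and that the network stays small during training. For shallow networks, the continuous model of this process is the inverse scale space flow on measures, analysed by Heeringa, Roith, Brune and Burger (2023). They prove that the excess loss decays like $1/t$, and they study the effects of noise, biased sampling and discretisation.

None of these estimates says how many neurons the flow uses. A bound on the Barron norm does not help, since a measure of small norm can have full support. Heeringa et al.\ can limit the width only by fixing $N$ points in the parameter space beforehand, at the price of an error $O(N^{-1/d})$. They end by asking how $N$ points with error $O(N^{-1/2})$ can be found without first solving another sparse problem. We show that, after a Gaussian perturbation, the flow selects such points itself, and that it can even reach the best possible exponent.

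\subsection{Related work}
Bregman iterations and their continuous limit go back to Osher et al.\ (2005) and Burger et al.\ (2006), with error estimates by Burger et al.\ (2007). Risk bounds for the related early stopped mirror descent are given by Va\v{s}kevi\v{c}ius et al.\ (2020) and Wegel et al.\ (2025). For finite dictionaries, Osher et al.\ (2016) control the support of the flow when the target is sparse and the irrepresentable condition holds. General Barron functions are not sparse, and nearby neurons are arbitrarily coherent.

For variational problems over measures with $n$ data points, representer theorems give a minimiser with at most $n$ atoms (Boyer et al., 2019; Bredies \& Carioni, 2020). Finer information comes from the dual certificate, see Duval and Peyr\'e (2015) and, for ReLU networks, Del Grande et al.\ (2026). Pieper and Petrosyan (2022) point out that the convex penalty can lose its sparsity when there are many data, and replace it by a nonconvex one.

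The rate $N^{-1/2}$ for Barron functions is classical (Barron, 1993). For the ReLU, the optimal exponent among networks of bounded norm is $\frac12+\frac3{2d}$ (Matou\v{s}ek, 1996; Bach, 2017; Siegel \& Xu, 2024). Known constructions attain it by imposing the width. One can sample $N$ neurons from a known representing measure. One can take $N$ orthogonal greedy steps, which in general gives up control of the norm (Siegel \& Xu, 2022). One can also keep only $N$ random measurements of the target and combine a representer theorem with the estimate of Pajor and Tomczak-Jaegermann (1986). For regression, the minimax rate is $n^{-(d+3)/(2d+3)}$, and norm-constrained least squares attains it up to logarithms (Parhi \& Nowak, 2023; Yang \& Zhou, 2024).

The closest antecedent of our counting argument is the theory of degrees of freedom. Meyer and Woodroofe (2000) use Stein's formula to bound the expected number of pieces of isotonic regression. The corresponding formulas for the Lasso and its off-the-grid version are due to Zou et al.\ (2007) and Poon and Peyr\'e (2019). These results concern a single estimator that is Lipschitz in the data. The state of the flow is discontinuous in the data, and we need to control it along a whole trajectory.

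\subsection{Our contribution}
Let $K\mu$ be the network with parameter measure $\mu$, let $L_\rho$ be the adjoint of $K$, and let $J$ be the weighted total variation. Let $W$ be the Gaussian field on the parameter space obtained by applying $L_\rho$ to white noise. We study the flow
\begin{subequations}\label{eq:intro}
\begin{align}
\mu_t&\in\partial J^*(p_t),\\
\partial_tp_t&=L_\rho(f-K\mu_t)+S'(t)W, & p_0&=S(0)W,
\end{align}
\end{subequations}
with a scalar amplitude $S$. Theorem~\ref{th:main} bounds its error, its norm and its width $N_t$ for any $f\in L^2(\rho)$. We apply it in four cases.
\begin{enumerate}
\item No perturbation, $S=0$. This is the flow of Heeringa et al. Its width is eventually infinite already for $f(x)=\norm{x}$ (Proposition~\ref{prop:dense}).
\item Random initialisation, $S$ constant. The equation and the data are unchanged, and the error is $O(N_t^{-1/2})$ along the trajectory (Theorem~\ref{th:init}).
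\item Annealed perturbation, $S$ a power of $t$. For the ReLU, a single run has error $O(N_t^{-1/2-3/(2d)})$ at large times, with a norm as close to the minimal one as desired (Theorem~\ref{th:anneal}).
\item Measurement noise, $S$ linear. This is the unmodified flow on $n$ noisy samples. It attains the minimax rate, without logarithmic factors, with $O(n^{d/(2d+3)})=o(\sqrt n)$ neurons (Theorem~\ref{th:noise}).
\end{enumerate}
The main new tool is Lemma~\ref{lem:count}. Each linearly independent active neuron removes one direction from the dependence of the dual variable on the noise. The flow is a contraction, so this loss is still visible at a later time. One Jacobian determinant therefore records the largest width over a whole time interval, and conservation of Gaussian mass prevents that determinant from being large.

Section~\ref{sec:flow} proves the general theorem. Section~\ref{sec:ideal} treats the first two cases, and Sections~\ref{sec:anneal} and~\ref{sec:noise} treat the last two.

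\subsection{Background information}
We collect the published results on which the proofs rest.

\subsubsection{Evolution equations}
\begin{proposition}[Brezis, 1973, chapter III]\label{prop:brezis}
Let $\DC\subseteq\R^n$ be closed and convex with normal cones $\partial\chi_\DC$. For $r_0\in\DC$ and $y\in C^1([0,\infty);\R^n)$, the inclusion $\partial_tr_t+\partial\chi_\DC(r_t)\ni y_t$ has a unique locally Lipschitz solution. Solutions $r,\tilde r$ with right-hand sides $y,\tilde y$ satisfy
\begin{equation}\label{eq:monotone}
\partial_t\tfrac12\norm{r_t-\tilde r_t}^2\le\ip{y_t-\tilde y_t}{r_t-\tilde r_t}\qquad\text{for a.e. }t.
\end{equation}
\end{proposition}

\subsubsection{Gaussian inequalities}
\begin{proposition}[Isoperimetry; Borell, 1975]\label{prop:borell}
Let $W$ be a centred Gaussian element of a separable Banach space, with Cameron--Martin unit ball $U$. If $A$ is closed and $\PP(W\in A)=e^{-\varphi}$, then $\PP\big(W\in A+(\sqrt{2\varphi}+\sqrt{2\kappa})U\big)\ge1-e^{-\kappa}$ for all $\kappa\ge0$.
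\end{proposition}

\begin{proposition}[\v{S}id\'ak, 1967]\label{prop:sidak}
Countably many centred, jointly Gaussian variables satisfy $\PP(|X_i|\le c_i\text{ for all }i)\ge\prod_i\PP(|X_i|\le c_i)$.
\end{proposition}

\begin{proposition}[Sudakov--Fernique; Adler \& Taylor, 2007, theorem 2.2.3]\label{prop:sf}
If two bounded separable Gaussian processes satisfy $\E X_i=\E Y_i$ and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\E\sup_iX_i\le\E\sup_iY_i$.
\end{proposition}

\subsubsection{Cuttings}
\begin{proposition}[Chazelle \& Friedman, 1990; Matou\v{s}ek, 1991]\label{prop:cutting}
Take finitely many hyperplanes in $\R^d$ with non-negative weights of sum at most $1$, and let $r\ge1$. Then $\R^d$ is covered by at most $C_dr^d$ closed, full-dimensional, possibly unbounded simplices, such that the hyperplanes meeting the interior of any one of them have total weight at most $1/r$.
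\end{proposition}

\subsection{Notation and definitions}
Throughout, $\Omega\subset\R^{d+1}$ is compact, $\sigma:\R\to\R$ is Lipschitz, $\rho$ is a probability measure on $\R^d$ with finite second moment, and $f\in L^2(\rho)$. The weight $V:\Omega\to[1,\infty)$ is continuous, for instance $V(a,b)=1+\norm a+|b|$. For $\omega=(a,b)$ we write $\sigma_\omega(x)=\sigma(a^\intercal x+b)$. For a finite signed measure $\mu\in\MC(\Omega)$ and $\phi\in L^2(\rho)$, put
\[
K\mu=\int_\Omega\sigma_\omega\,d\mu(\omega),\quad L_\rho\phi(\omega)=\ip{\phi}{\sigma_\omega},\quad J(\mu)=\int_\Omega V\,d|\mu|,\quad \RC_f(\mu)=\tfrac12\norm{K\mu-f}^2 .
\]
Unlabelled norms are Euclidean or those of $L^2(\rho)$. Brackets also denote the pairing of $C(\Omega)$ with $\MC(\Omega)$. The operator $L_\rho:L^2(\rho)\to C(\Omega)$ is compact by Arzel\`a--Ascoli.

The inclusion $\mu\in\partial J^*(p)$ means that $|p|\le V$ on $\Omega$ and $\ip p\mu=J(\mu)$. Such a $\mu$ is concentrated on the contact set $\{|p|=V\}$ and has the sign of $p$ there.

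Let $H$ be the closure of the range of $K$ and $\bar f$ the projection of $f$ onto $H$, so that $L_\rho f=L_\rho\bar f$. Define
\[
B_T=\inf_{\mu\in\MC(\Omega)}\big(J(\mu)+T\norm{K\mu-\bar f}^2\big).
\]
When $\RC_f$ has minimisers, $\mu^\dagger$ denotes one of them and $\mu^\opt$ one with the least $J$. In that case $K\mu^\dagger=\bar f$, $B_T\le J(\mu^\opt)$, and $\RC_f(\mu)-\RC_f(\mu^\dagger)=\frac12\norm{K\mu-K\mu^\dagger}^2$.

The letters $C,c$ denote positive constants that may change from line to line. They are absolute in Sections~\ref{sec:flow} and~\ref{sec:ideal}.

\section{Randomised inverse scale space flow}\label{sec:flow}
In this section we define the flow and prove the general bound. Sections~\ref{sec:energy} and~\ref{sec:count} give estimates for finite-dimensional $H$ that do not depend on the dimension. Section~\ref{sec:limit} passes to the limit.

Let $(e_i)$ be an orthonormal basis of $H$, let $(\xi_i)$ be independent standard Gaussians, and set
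\[
W=\sum_i\xi_iL_\rho e_i .
\]
This is the centred Gaussian field with covariance $\ip{\sigma_\omega}{\sigma_{\omega'}}$. Since $\omega\mapsto\sigma_\omega$ is Lipschitz, $W$ is almost surely continuous and the series converges uniformly (Adler \& Taylor, 2007, chapters 1 and 3). The Cameron--Martin unit ball is $\{L_\rho\zeta:\norm\zeta\le1\}$. We measure the size of $W$ by the events
\[
\EC(\lambda,m)=\big\{\text{there is }\zeta\in H\text{ with }\norm\zeta^2\le m\text{ and }|W-L_\rho\zeta|\le\lambda V\text{ on }\Omega\big\}
\]
and by the small ball exponent $\varphi(\lambda)=-\log\PP(|W|\le\lambda V\text{ on }\Omega)$. Truncating the series shows that, for each $\lambda>0$, almost surely $\EC(\lambda,m)$ holds for some $m$. Proposition~\ref{prop:borell} gives
\begin{equation}\label{eq:event}
\PP\big(\EC(\lambda,4\varphi(\lambda)+4\kappa)\big)\ge1-e^{-\kappa}.
\end{equation}

An \emph{amplitude} is a non-negative, non-decreasing, concave $S\in C^2([0,\infty))$ with $t^2|S''(t)|\le S(t)$. A \emph{solution} of \eqref{eq:intro} is a locally bounded, weak* measurable curve $(\mu_t)$ such that
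\begin{equation}\label{eq:flow}
p_t=S(t)W+\int_0^tL_\rho(f-K\mu_\tau)\,d\tau,\qquad \mu_t\in\partial J^*(p_t)\quad\text{for a.e. }t.
\end{equation}
All statements about solutions are made on the event $\{S(0)|W|<V\text{ on }\Omega\}$, which is no restriction if $S(0)=0$.

Since $|p_\tau|\le V$ for all $\tau$, the derivative $\partial_tp_t$ vanishes on the contact set at every $t>0$ where it exists. Hence
\begin{equation}\label{eq:orth}
\ip{\partial_tp_t}{\mu_t}=0\qquad\text{for a.e. }t,
\end{equation}
and $\mu_t$ minimises $\RC_f(\mu)-S'(t)\ip W\mu$ over $\partial J^*(p_t)$. For $S=0$ this recovers the formulation of Heeringa et al.

The flow does not distinguish between elements of $\partial J^*(p_t)$ with the same image under $K$. We therefore define its \emph{width} as
\[
N_t=\min\big\{\#\operatorname{supp}\nu:\ \nu\in\partial J^*(p_t),\ K\nu=K\mu_t\big\}\in\{0,1,\dots,\infty\}.
\]
If $K$ is injective, then $N_t=\#\operatorname{supp}\mu_t$. In general, $\ip W\nu=\sum_i\xi_i\ip{e_i}{K\nu}$ depends only on $K\nu$, so every $\nu$ in this definition has $J(\nu)=\ip{p_t}{\nu}=J(\mu_t)$.

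\begin{theorem}[Error and width]\label{th:main}
Almost surely, \eqref{eq:flow} has a solution, and $K\mu_t$ is unique for a.e.\ $t$. Let $T,\lambda>0$ and $m,\kappa\ge0$ with $\lambda S(T)\le\frac14$. Almost surely on $\EC(\lambda,m)$,
\begin{equation}\label{eq:error}
T\norm{K\mu_t-\bar f}^2+J(\mu_t)\le C\Big(B_T+\frac{S(T)^2m}{T}\Big)\qquad\text{for a.e. }t\in[T/2,T].
\end{equation}
Moreover, if $S(T)>0$, then on $\EC(\lambda,m)$ and outside an event of probability at most $e^{-\kappa}$,
\begin{equation}\label{eq:width}
N_t\le C\Big(m+\frac{\lambda TB_T}{S(T)}+\kappa\Big)\qquad\text{for a.e. }t\in[T/2,T].
\end{equation}
\end{theorem}

\subsection{Energy estimates}\label{sec:energy}
In this subsection and the next, $H$ is finite-dimensional and $f\in H$. The only property of the neurons that we use is that $\omega\mapsto\sigma_\omega\in H$ is continuous. We abbreviate $S_T=S(T)$.

The set $\DC=\{r\in H:|L_\rho r|\le V\}$ is closed and convex. Since $J^*$ is continuous at $0\in C(\Omega)$, the chain rule gives $\partial\chi_\DC(r)=K\partial J^*(L_\rho r)$. For any $\xi\in H$, Proposition~\ref{prop:brezis} thus yields a solution of
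\begin{equation}\label{eq:finite}
\partial_tr_t=y_t-u_t,\qquad y_t=f+S'(t)\xi,\qquad u_t=K\mu_t,\qquad\mu_t\in\partial J^*(L_\rho r_t),
\end{equation}
where $r_0$ is the projection of $S(0)\xi$ onto $\DC$ and $\mu_t$ is a measurable selection. If $S(0)\xi\in\DC$, then $p_t=L_\rho r_t$ solves \eqref{eq:flow} with $W=L_\rho\xi$. In any case, $\tau\mapsto\ip{r_\tau}{u_t}$ is maximal at $\tau=t$, so that for a.e.\ $t$
\begin{equation}\label{eq:identities}
\ip{r_t}{u_t}=J(\mu_t),\qquad\ip{\partial_tr_t}{u_t}=0,\qquad\norm{\partial_tr_t}\le\norm{y_t}.
\end{equation}

The next lemma adapts the dual energy argument of Burger et al.\ (2007). The norm of $\xi$ grows with the dimension, so we first subtract the part of the noise that correlates weakly with every neuron.

\begin{lemma}\label{lem:energy}
Suppose that $S(0)\xi\in\DC$ and $\xi=\zeta+q$, where $\norm\zeta^2\le m$, $q\in\lambda\DC$ and $\lambda S_T\le\frac12$. Then \eqref{eq:error} holds, and
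\begin{equation}\label{eq:intJ}
\int_0^TJ(\mu_t)\,dt\le18\,(TB_T+S_T^2m).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\mu\in\MC(\Omega)$ and put
\[
g=K\mu,\qquad B=J(\mu),\qquad A=\norm{f-g},\qquad D=TA+S_T\sqrt m,\qquad Q=B+D^2/T.
\]
The infimum of $Q$ over $\mu$ is at most $2(B_T+S_T^2m/T)$, so it suffices to prove bounds in terms of $Q$.

Let $z_t=r_t-S(t)q$ and $Z=\max_{t\le T}\norm{z_t}$. From \eqref{eq:identities} and $r_t\in\DC$ we get
\begin{equation}\label{eq:z}
\ip{z_t}{u_t-g}\ge(1-\lambda S_T)J(\mu_t)-(1+\lambda S_T)B\ge\tfrac12J(\mu_t)-\tfrac32B .
\end{equation}
We have $z_0=S(0)\zeta$ and $\partial_tz_t=(f-g)+S'(t)\zeta-(u_t-g)$. Pairing with $z_t$ and integrating gives
\[
\tfrac12\norm{z_t}^2+\tfrac12\int_0^tJ(\mu_\tau)\,d\tau\le\tfrac32BT+DZ\qquad(t\le T).
\]
Therefore $Z\le D+\sqrt{D^2+3BT}\le3\sqrt{TQ}$ and $\int_0^TJ(\mu_t)\,dt\le9TQ$. This proves \eqref{eq:intJ}.

Now write $\varepsilon_t=\norm{u_t-g}$. By \eqref{eq:z},
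\begin{equation}\label{eq:Jpoint}
J(\mu_t)\le3B+2Z\varepsilon_t .
\end{equation}
The quantity $h_t=A\varepsilon_t+\frac{4S_T}{T}|\ip\xi{u_t-g}|$ satisfies
\begin{align}
h_t&\le\frac{4D}T\varepsilon_t+\frac2T\big(J(\mu_t)+B\big)&&\xi=\zeta+q\notag\\
&\le16\sqrt{Q/T}\,\varepsilon_t+8Q/T&&\text{by \eqref{eq:Jpoint}}\notag\\
&\le\tfrac14\varepsilon_t^2+264\,Q/T.&&\text{Young's inequality}\label{eq:h}
\end{align}
On $[T/4,T]$ we have $S'\le4S_T/T$ and $|S''|\le16S_T/T^2$. On this interval, then,
\begin{equation}\label{eq:hbounds}
|\ip{y_t-g}{u_t-g}|\le h_t,\qquad|\ip{\partial_ty_t}{u_t-g}|\le4h_t/T .
\end{equation}
By \eqref{eq:identities}, $\varepsilon_t^2=\ip{y_t-g}{u_t-g}+\ip{\partial_tr_t}g$. The last term integrates to at most $2B$ over any interval. With \eqref{eq:h} and \eqref{eq:hbounds}, this gives
\begin{equation}\label{eq:average}
\int_{T/4}^T(\varepsilon_t^2+h_t)\,dt\le CQ .
\end{equation}

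It remains to turn this average into a pointwise bound. Apply \eqref{eq:monotone} to $r$ and its translate $r_{\cdot+s}$, integrate, divide by $s^2$ and let $s\to0$. For points of differentiability $\tau<t$ we obtain
\[
\tfrac12\norm{\partial_tr_t}^2\le\tfrac12\norm{\partial_\tau r_\tau}^2+\int_\tau^t\ip{\partial_sy_s}{\partial_sr_s}\,ds .
\]
Define
\[
\Psi_t=\tfrac12\norm{\partial_tr_t}^2-\tfrac12\norm{y_t-g}^2=\tfrac12\varepsilon_t^2-\ip{y_t-g}{u_t-g}.
\]
The previous inequality reads $\Psi_t\le\Psi_\tau-\int_\tau^t\ip{\partial_sy_s}{u_s-g}\,ds$. Averaging over $\tau\in[T/4,T/2]$ and using \eqref{eq:hbounds} and \eqref{eq:average} gives $\Psi_t\le CQ/T$ for a.e.\ $t\in[T/2,T]$. Since $\frac12\varepsilon_t^2\le\Psi_t+h_t$, \eqref{eq:h} implies $T\varepsilon_t^2\le CQ$. Together with $TA^2\le Q$ and \eqref{eq:Jpoint}, this proves \eqref{eq:error}.
\end{proof}

\subsection{Counting neurons}\label{sec:count}
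We now let $\xi$ be a standard Gaussian vector in $H$ and assume $S_T>0$. Write $R_t(\xi)=r_t$ for the solution of \eqref{eq:finite}, and define
\[
w(\xi)=\xi-\frac{R_T(\xi)-R_T(0)}{S_T}.
\]

\begin{lemma}[Width inequality]\label{lem:count}
With probability at least $1-e^{-\kappa}$,
\[
N_t\log\tfrac32\le2\ip\xi{w(\xi)}+\kappa\qquad\text{for a.e. }t\in[T/2,T].
\]
\end{lemma}
\begin{proof}
By \eqref{eq:monotone}, for $\tau\le t$,
\begin{equation}\label{eq:contraction}
\norm{R_t(\xi)-R_t(\xi')}\le\norm{R_\tau(\xi)-R_\tau(\xi')}+\big(S(t)-S(\tau)\big)\norm{\xi-\xi'} .
\end{equation}
Projections are non-expansive, so taking $\tau=0$ shows that $R_t$ is $S(t)$-Lipschitz. In particular $\norm{\xi-w}\le\norm\xi$, that is,
\begin{equation}\label{eq:cocoercive}
\norm w^2\le2\ip\xi w .
\end{equation}
It also follows that
\[
\Phi(\xi)=\xi+w(\xi)=2\xi-\frac{R_T(\xi)-R_T(0)}{S_T}
\]
is Lipschitz and satisfies $\norm{\Phi(\xi)-\Phi(\xi')}\ge\norm{\xi-\xi'}$. So $\Phi$ is injective, and all singular values of its derivative are at least $1$.

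By \eqref{eq:identities} and \eqref{eq:contraction}, the map $(t,\xi)\mapsto R_t(\xi)$ is locally Lipschitz. By the theorems of Rademacher and Fubini, almost every $\xi$ is a point of differentiability of $R_T$, and of $R_t$ for a.e.\ $t$. Fix such a $\xi$, and such a $t\in[T/2,T]$ at which \eqref{eq:finite} holds. Let $k$ be the dimension of the span of the active neurons
\[
\{\sigma_\omega:\ |\ip{R_t(\xi)}{\sigma_\omega}|=V(\omega)\}.
\]
The vector $u_t$ lies in the convex cone generated by these neurons, each taken with the sign of $\ip{R_t(\xi)}{\sigma_\omega}$. Carath\'eodory's theorem for cones gives $N_t\le k$.

If $\sigma_\omega$ is active, then $\xi'\mapsto\ip{R_t(\xi')}{\sigma_\omega}$ has a global extremum at $\xi$, because $R_t$ takes values in $\DC$. The range of $DR_t(\xi)$ is therefore orthogonal to all active neurons, and its kernel has dimension at least $k$. For $v$ in this kernel, \eqref{eq:contraction} between the times $t$ and $T$ yields
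\[
\norm{DR_T(\xi)v}\le\big(S_T-S(t)\big)\norm v\le\tfrac12S_T\norm v,
\]
where the last step uses the concavity of $S$. Hence $\norm{D\Phi(\xi)v}\ge\frac32\norm v$ on a subspace of dimension $k$. At least $k$ singular values of $D\Phi(\xi)$ are then $\frac32$ or larger, and so
\begin{equation}\label{eq:det}
|\det D\Phi(\xi)|\ge(3/2)^{N_t}\qquad\text{for a.e. }t\in[T/2,T].
\end{equation}

The left-hand side does not depend on $t$. If $\gamma$ is the standard Gaussian density on $H$, then
\begin{align*}
1&\ge\int_H\gamma(\Phi(\xi))\,|\det D\Phi(\xi)|\,d\xi&&\text{area formula, $\Phi$ injective}\\
&=\E\Big[|\det D\Phi(\xi)|\,e^{-\ip\xi w-\norm w^2/2}\Big]\\
&\ge\E\Big[|\det D\Phi(\xi)|\,e^{-2\ip\xi w}\Big].&&\text{by \eqref{eq:cocoercive}}
\end{align*}
Markov's inequality and \eqref{eq:det} complete the proof.
\end{proof}

\begin{lemma}\label{lem:pairing}
Under the assumptions of Lemma~\ref{lem:energy}, $\ip\xi{w(\xi)}\le38m+72\lambda TB_T/S_T$.
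\end{lemma}
\begin{proof}
Let $\mu_t^0$ be the solution for $\xi=0$. Integrating \eqref{eq:finite} shows that
\[
w=K\nu,\qquad\nu=\frac1{S_T}\int_0^T(\mu_t-\mu_t^0)\,dt .
\]
Estimate \eqref{eq:intJ} applies to both flows, so $J(\nu)\le36(TB_T/S_T+S_Tm)$. By Young's inequality and \eqref{eq:cocoercive},
\[
\ip\xi w\le\lambda J(\nu)+\sqrt m\norm w\le\lambda J(\nu)+m+\tfrac12\ip\xi w .
\]
Rearrange and use $\lambda S_T\le\frac12$.
\end{proof}

\subsection{Existence and passage to the limit}\label{sec:limit}
We return to general $H$. Let $P_n$ be the projection onto $\operatorname{span}(e_1,\dots,e_n)$, and onto $H$ when $n>\dim H$. Consider \eqref{eq:finite} in the range of $P_n$, with neurons $P_n\sigma_\omega$, data $P_nf$ and noise $\xi^n=\sum_{i\le n}\xi_ie_i$. We mark its objects with a superscript $n$. Thus $u^n_t=P_nK\mu^n_t$ and $p_t^n=L_\rho r^n_t$. Projection does not increase $B_T$. We work on the almost sure event that $W^n=L_\rho\xi^n$ converges uniformly to $W$.

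Suppose that $\EC(\lambda,m)$ holds through $\zeta$ and that $\lambda S_T\le\frac14$. Then $W^n-L_\rho P_n\zeta\to W-L_\rho\zeta$ uniformly. Consequently,
\begin{equation}\label{eq:large_n}
\text{for all large $n$, $\xi^n$ satisfies the assumptions of Lemma~\ref{lem:energy} with $(2\lambda,m)$.}
\end{equation}

\begin{lemma}\label{lem:limit}
Equation \eqref{eq:flow} has a solution, and $K\mu_t$ is unique for a.e.\ $t$. For every $T$, the values $J(\mu_t^n)$ are essentially bounded on $[0,T]$ uniformly in large $n$, and $u^n\to K\mu$ strongly in $L^2(0,T;H)$. Furthermore, $p_t^n\to p_t$ in $C(\Omega)$ for every $t$.
\end{lemma}
\begin{proof}
For two solutions, put $v_t=\int_0^tK(\mu_\tau-\tilde\mu_\tau)\,d\tau$. Then $L_\rho v_t=\tilde p_t-p_t$, so
\[
\partial_t\tfrac12\norm{v_t}^2=-\ip{p_t-\tilde p_t}{\mu_t-\tilde\mu_t}\le0 .
\]
This proves uniqueness. It is now enough to construct a solution on each interval $[0,T]$.

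Since $S(0)|W|<V$, there is a $t_*>0$ such that $|S(t)W^n+tL_\rho P_nf|<V$ for all $t\le t_*$ and large $n$. So $\mu^n_t=0$ on $[0,t_*]$. Choose $\lambda$ with $\lambda S_T\le\frac14$ and then $m$ such that $\EC(\lambda,m)$ holds. By \eqref{eq:large_n}, Lemma~\ref{lem:energy} applies at the finitely many horizons $T,T/2,T/4,\dots$ that exceed $t_*$. This gives the uniform bound on $J(\mu_t^n)$.

Along a subsequence, $\mu^n$ converges weak* to some $\mu$ in the dual of $L^1(0,T;C(\Omega))$. Then $u^n\rightharpoonup K\mu$ in $L^2(0,T;H)$. Define $p$ by the formula in \eqref{eq:flow}. As $L_\rho$ is compact, $p^n_t\to p_t$ uniformly on $\Omega$, and so $|p_t|\le V$. Moreover,
\[
\int_0^TJ(\mu_t)\,dt\le\liminf_n\int_0^TJ(\mu^n_t)\,dt=\lim_n\int_0^T\ip{p^n_t}{\mu^n_t}\,dt=\int_0^T\ip{p_t}{\mu_t}\,dt .
\]
Hence $\mu_t\in\partial J^*(p_t)$ for a.e.\ $t$, and $\mu$ is a solution. Finally, \eqref{eq:identities} and \eqref{eq:orth} give
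\[
\int_0^T\norm{u^n_t}^2dt=\int_0^T\ip{L_\rho P_nf+S'(t)W^n}{\mu_t^n}\,dt\longrightarrow\int_0^T\ip{L_\rho f+S'(t)W}{\mu_t}\,dt=\int_0^T\norm{K\mu_t}^2dt .
\]
So the convergence of $u^n$ is strong. By uniqueness, the full sequences $u^n$ and $p^n$ converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Existence and uniqueness are part of Lemma~\ref{lem:limit}. We first show that bounds on the projected flows pass to the limit.

Any infinite set of indices contains a subsequence along which $u_t^n\to K\mu_t$ for a.e.\ $t\le T$. Fix such a $t$, and let $\nu^n\in\partial J^*(p_t^n)$ have $N_t^n$ atoms and satisfy $P_nK\nu^n=u_t^n$. The values $J(\nu^n)=J(\mu^n_t)$ are bounded, so a further subsequence converges weak* to some $\nu$. Then $K\nu=K\mu_t$ and
\[
J(\nu)\le\lim_nJ(\nu^n)=\lim_n\ip{p^n_t}{\nu^n}=\ip{p_t}\nu\le J(\nu).
\]
Thus $\nu\in\partial J^*(p_t)$ and $J(\mu_t)=J(\nu)=\lim_nJ(\mu_t^n)$. Since $\Omega$ is compact, a weak* limit of measures with at most $N$ atoms has at most $N$ atoms. It follows that each of \eqref{eq:error} and \eqref{eq:width} holds for the flow as soon as it holds for infinitely many of the projected flows.

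Now \eqref{eq:error} follows from \eqref{eq:large_n} and Lemma~\ref{lem:energy}. Let $F_n$ be the exceptional event of Lemma~\ref{lem:count} for the $n$th projected flow. By Fatou's lemma, $\PP(\liminf_nF_n)\le e^{-\kappa}$. On $\EC(\lambda,m)\setminus\liminf_nF_n$, Lemmas~\ref{lem:count} and~\ref{lem:pairing} give \eqref{eq:width} for infinitely many $n$.
\end{proof}

\section{Idealized setting}\label{sec:ideal}
In this section the data are exact and $\RC_f$ has a minimiser $\mu^\dagger$. We show that a random initial condition is enough for the rate $N^{-1/2}$, and that the initial condition $p_0=0$ is not. Put
\[
M=|\sigma(0)|+2\operatorname{Lip}(\sigma)\max_{\omega\in\Omega}\norm\omega\Big(\int(1+\norm x^2)\,d\rho(x)\Big)^{1/2},
\]
and assume that $M>0$.

\begin{theorem}[Random initialisation]\label{th:init}
The event $G=\{\max_\Omega|W|\le2M\}$ has probability at least $\frac12$. Condition on $G$ and consider
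\[
\mu_t\in\partial J^*(p_t),\qquad\partial_tp_t=L_\rho(f-K\mu_t),\qquad p_0=\frac W{8M}.
\]
Let $\alpha\in(0,1)$. With probability at least $1-\alpha$, for a.e.\ $t>0$,
\[
\norm{K\mu_t-K\mu^\dagger}^2\le\frac{CJ(\mu^\dagger)}t,\qquad J(\mu_t)\le CJ(\mu^\dagger),\qquad N_t\le C\log(2/\alpha)\,M^2J(\mu^\dagger)\,t .
\]
In particular,
\begin{equation}\label{eq:mc}
N_t\,\norm{K\mu_t-K\mu^\dagger}^2\le C\log(2/\alpha)\,M^2J(\mu^\dagger)^2 .
\end{equation}
\end{theorem}

The initial condition does not depend on $f$ or on a desired accuracy. For the ReLU and $\Omega$ in the unit ball, \eqref{eq:mc} is, up to a constant depending only on $\alpha$, the bound that Heeringa et al.\ (2023, section 6.2) require of their $N$ unknown points.

\begin{proof}
Extend $W$ to the ball of radius $\max_\Omega\norm\omega$ by the same covariance formula. Let $Y$ be a centred Gaussian vector with covariance $\int(x,1)(x,1)^\intercal d\rho(x)$. The increments of $W$ are dominated by those of $\omega\mapsto\operatorname{Lip}(\sigma)\,\omega^\intercal Y$. Symmetry and Proposition~\ref{prop:sf} give
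\[
\E\max_\Omega|W|\le\E|W(0)|+2\operatorname{Lip}(\sigma)\max_\Omega\norm\omega\;\E\norm Y\le M .
\]
So $\PP(G)\ge\frac12$ by Markov's inequality.

Write $B=J(\mu^\dagger)$. If $B=0$, then $\mu_t=0$, so let $B>0$. We apply Theorem~\ref{th:main} with $S=1/(8M)$, $\lambda=2M$ and $m=0$. On $G$, both $\EC(\lambda,0)$ and $S(0)|W|<V$ hold. The first two bounds follow from \eqref{eq:error} at the horizons $T=2^j$, $j\in\mathbb Z$.

For the width, $\norm{\sigma_\omega}\le M$ gives $|L_\rho f|=|L_\rho K\mu^\dagger|\le M^2B$. Hence $|p_0+tL_\rho f|\le\frac34$ and $\mu_t=0$ up to time $t_*=1/(2M^2B)$. Use \eqref{eq:width} with $T=2^jt_*$ and $\kappa=j+\log(2/\alpha)$ for all $j\ge1$. The exceptional events have total probability at most $\alpha/2$, and so at most $\alpha$ given $G$. Outside them, $N_t\le C\log(2/\alpha)2^j$ for a.e.\ $t\in[2^{j-1}t_*,2^jt_*]$. On this interval $2^j\le4M^2Bt$.
\end{proof}

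\begin{proposition}[The unperturbed flow need not be sparse]\label{prop:dense}
Let $d\ge2$, $\sigma=\operatorname{ReLU}$, $\Omega=\mathbb S^d$ and $V(a,b)=1+\norm a+|b|$, and let $\rho$ be uniform on the unit ball. Let $f=K\mu^\dagger$ be radial and not constant, for example $f(x)=\norm x$. If $S=0$, then $N_t=\infty$ for a.e.\ sufficiently large $t$.
\end{proposition}
\begin{proof}
Rotating the variable $a$ maps solutions to solutions. By uniqueness, for a.e.\ $t$ the continuous function $K\mu_t$ is invariant under a countable dense set of rotations, and hence radial on the ball. If $N_t<\infty$, then $K\mu_t$ is also piecewise affine. On each open piece, its constant gradient is parallel to every point of the piece, and therefore vanishes. So $K\mu_t$ is constant on the ball. This is impossible for large $t$, because \eqref{eq:error} gives $\norm{K\mu_t-f}^2\le CJ(\mu^\dagger)/t$.
\end{proof}

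\section{Annealed perturbation}\label{sec:anneal}
In this section we improve the exponent $\frac12$ by adding one fixed sample of white noise to the data, with a strength $S'(t)$ that decays to zero. The flow needs neither a stopping rule nor knowledge of the norm of $f$. We again assume that $\RC_f$ has a minimiser.

\begin{theorem}[Optimal $N$-term rate]\label{th:anneal}
Suppose that $\varphi(\lambda)\le C_0\lambda^{-1/\beta}$ for some $\beta>0$ and all $\lambda\in(0,1]$. Let $B=J(\mu^\opt)$, $0<\delta\le\frac14$ and
\[
S(t)=\delta\big((1+t)^\theta-1\big),\qquad\theta=\frac\beta{1+2\beta}.
\]
Almost surely, for a.e.\ sufficiently large $t$,
\begin{equation}\label{eq:anneal}
\norm{K\mu_t-K\mu^\opt}^2\le\frac{C(B+\delta^2)}t,\qquad N_t\le C\Big(1+\frac B\delta\Big)t^{\frac1{1+2\beta}},
\end{equation}
and
\begin{equation}\label{eq:norm}
\operatorname*{ess\,lim\,sup}_{t\to\infty}J(\mu_t)\le B+C\sqrt\delta\,(B+\delta).
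\end{equation}
Here $C$ depends only on $\beta$ and $C_0$. If $\sigma=\operatorname{ReLU}$ and both $\Omega$ and the support of $\rho$ lie in unit balls, then the assumption holds with $\beta=\frac3{2d}$. In that case
\[
N_t=O\big(t^{\frac d{d+3}}\big),\qquad\norm{K\mu_t-K\mu^\opt}=O\big(N_t^{-\frac12-\frac3{2d}}\big).
\]
\end{theorem}

For $\Omega=\mathbb S^d$ and uniform $\rho$, networks of bounded norm cannot achieve a larger exponent on the Barron ball (Siegel \& Xu, 2024).

We first verify the assumption for the ReLU. The proof combines the usual chaining argument for small ball probabilities (Ledoux, 1996, chapter 7) with partitions adapted to $\rho$, in the spirit of Matou\v{s}ek (1996) and Siegel (2025).

\begin{lemma}\label{lem:smallball}
Let $\sigma=\operatorname{ReLU}$, and let $\Omega$ and the support of $\rho$ lie in the closed unit balls of $\R^{d+1}$ and $\R^d$. Then $\varphi(\lambda)\le C\lambda^{-2d/3}$ for $\lambda\in(0,1]$, where $C$ depends only on $d$.
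\end{lemma}
\begin{proof}
Assume first that $\rho$ has finite support. The field $W$ extends to a continuous, positively homogeneous field on $\R^{d+1}$. As $V\ge1$, it suffices to bound $|W|$ by $\lambda$ on the boundary of $[-1,1]^{d+1}$.

Fix $l\ge0$ and identify one facet with $[-1,1]^d$. For each $x$ in the support of $\rho$, give the hyperplane $\{\omega:a^\intercal x+b=0\}$ the weight $\rho(\{x\})/2$. Omit $x$ if $a^\intercal x+b$ is constant on the facet. Give each grid hyperplane $\{\omega_i=j2^{-l}\}$, $|j|\le2^l$, the weight $1/(6d\,2^l)$. The total weight is at most $1$, and we apply Proposition~\ref{prop:cutting} with $r=7d\,2^l$.

No grid hyperplane can meet the interior of a simplex. The facet is therefore covered by at most $C2^{ld}$ bounded simplices of diameter at most $\sqrt d\,2^{-l}$. For each of them, the function $\omega\mapsto\sigma_\omega(x)$ is affine on the simplex, except for $x$ in a set of $\rho$-measure at most $2^{-l}$. For every $x$, this function is $\sqrt2$-Lipschitz. If $\omega=\sum_i\vartheta_i\omega_i$ is a convex combination of the vertices of such a simplex, it follows that
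\begin{equation}\label{eq:interp}
\Big\|\sigma_\omega-\sum_i\vartheta_i\sigma_{\omega_i}\Big\|\le C\,2^{-3l/2}.
\end{equation}

Let $\Lambda_l$ be the set of all vertices at level $l$, over all facets. For $\omega\in\Lambda_0$ put $X_{0,\omega}=W(\omega)$. For $\omega\in\Lambda_l$ with $l\ge1$ put $X_{l,\omega}=W(\omega)-\sum_i\vartheta_iW(\omega_i)$, using a simplex of level $l-1$ that contains $\omega$. By \eqref{eq:interp}, $X_{l,\omega}$ has standard deviation at most $C2^{-3l/2}$. Induction on $l$ and continuity show that $|W|\le\sum_l\max_{\omega\in\Lambda_l}|X_{l,\omega}|$ on the boundary of the cube.

Let $l_0\ge0$ be the least integer with $2^{-3l_0/2}\le\lambda$. The thresholds $\lambda_l=\frac\lambda32^{-|l-l_0|}$ sum to at most $\lambda$. Write $\psi(u)=-\log\PP(|\xi_1|\le u)$. Proposition~\ref{prop:sidak}, applied to the events $|X_{l,\omega}|\le\lambda_l$, gives
\[
\varphi(\lambda)\le C\sum_{l\ge0}2^{ld}\,\psi\big(c\lambda_l2^{3l/2}\big)\le C\,2^{l_0d}\sum_{j\in\mathbb Z}2^{jd}\,\psi\big(c\,2^{3j/2-|j|}\big).
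\]
The last series converges, because $\psi(u)=O(\log(1/u))$ as $u\to0$ and $\psi(u)=O(e^{-u^2/2})$ as $u\to\infty$. Also $2^{l_0d}\le2^d\lambda^{-2d/3}$.

A general $\rho$ is a weak limit of finitely supported probability measures on the ball, and the covariances converge. By the portmanteau theorem, $\PP(\max_F|W|\le\lambda)\ge\exp(-C\lambda^{-2d/3})$ for every finite $F\subseteq\Omega$. Let $F$ increase to a dense subset of $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:anneal}]
The function $S$ is an amplitude, since $t^2|S''(t)|\le tS'(t)\le S(t)$. For $T=2^j$ with $j\ge1$, choose
\[
\lambda=T^{-\theta},\qquad\kappa=T^{1-2\theta}=T^{\frac1{1+2\beta}},\qquad m=4(C_0+1)\kappa .
\]
Then $\varphi(\lambda)\le C_0\kappa$ and $(1-2^{-\theta})\delta T^\theta\le S_T\le\delta T^\theta$. Consequently,
\[
\lambda S_T\le\delta,\qquad S_T^2m\le C\delta^2T,\qquad\frac{\lambda TB_T}{S_T}\le\frac{CB\kappa}\delta .
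\]
By \eqref{eq:event}, the event $\EC(\lambda,m)$ and both conclusions of Theorem~\ref{th:main} hold with probability at least $1-2e^{-\kappa}$. The Borel--Cantelli lemma gives \eqref{eq:anneal}.

We turn to \eqref{eq:norm} and discard a null set of times. By \eqref{eq:error} and \eqref{eq:anneal}, $\mu_t$ stays bounded, and each of its weak* cluster points as $t\to\infty$ minimises $\RC_f$. Lower semi-continuity gives a $t_1$ such that $J(\mu_t)\ge(1-\delta)B$ for $t\ge t_1$.

Take a large dyadic $T$, let $\EC(\lambda,m)$ hold through $\zeta$, and put
\[
z_t=S(t)\zeta+\int_0^t(\bar f-K\mu_\tau)\,d\tau,\qquad Z=\max_{t\le T}\norm{z_t}.
\]
Then $|L_\rho z_t-p_t|\le\delta V$ on $[0,T]$. As in \eqref{eq:z},
\begin{equation}\label{eq:z2}
\ip{z_t}{K\mu_t-\bar f}\ge(1-\delta)J(\mu_t)-(1+\delta)B .
\end{equation}
The right-hand side is always at least $-2B$, and it is at least $-3\delta B$ for $t\ge t_1$. Integrating $\partial_t\frac12\norm{z_t}^2$ yields
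\[
\tfrac12Z^2\le2Bt_1+3\delta BT+S_T\sqrt m\,Z,\qquad\text{so}\qquad Z^2\le CBt_1+C\delta(B+\delta)T .
\]
Insert this and \eqref{eq:anneal} into \eqref{eq:z2}. For $t\in[T/2,T]$ and $T\to\infty$ we get
\[
(1-\delta)J(\mu_t)\le(1+\delta)B+C\sqrt\delta\,(B+\delta)+o(1).
\]
This proves \eqref{eq:norm}. The statement about the ReLU follows from Lemma~\ref{lem:smallball}.
\end{proof}

\begin{remark}
By the results of Kuelbs and Li (1993) and Li and Linde (1999), together with entropy duality (Tomczak-Jaegermann, 1987), the assumption on $\varphi$ holds exactly when the entropy numbers of $\{K\mu:J(\mu)\le1\}$ in $L^2(\rho)$ are $O(N^{-1/2-\beta})$. The annealed flow thus attains any such entropy rate, for every activation. This is the rate known for the orthogonal greedy algorithm (Siegel \& Xu, 2022), here with the additional norm bound \eqref{eq:norm}.
\end{remark}

\section{Measurement noise and sampling}\label{sec:noise}
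In this section we show that noise already present in the labels has the same effect. Let $\sigma=\operatorname{ReLU}$, let $\Omega$ lie in the unit ball, and let $f=K\mu^\dagger$. Constants now depend on $d$ only. We observe
\[
Y_i=f(x_i)+\delta\gamma_i,\qquad i=1,\dots,n,
\]
where $\norm{x_i}\le1$, $\delta>0$ and the $\gamma_i$ are independent standard Gaussians. Write $\rho_n$ for the empirical measure of the $x_i$ and $\norm\cdot_n$ for the norm of $L^2(\rho_n)$. We run the ordinary flow
\begin{equation}\label{eq:empirical}
\mu_t\in\partial J^*(p_t),\qquad\partial_tp_t(\omega)=\frac1n\sum_{i=1}^n\big(Y_i-K\mu_t(x_i)\big)\sigma_\omega(x_i),\qquad p_0=0 .
\end{equation}

\begin{theorem}[Noisy samples]\label{th:noise}
Let $B\ge\max(J(\mu^\dagger),\delta/\sqrt n)$, and put
\[
N=\Big(\frac{B^2n}{\delta^2}\Big)^{\frac d{2d+3}},\qquad T=\frac{\sqrt n}{4\delta}\,N^{\frac3{2d}} .
\]
For any points $x_i$, with probability at least $1-2e^{-N}$,
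\begin{align}
N_t\le CN\quad\text{and}\quad J(\mu_t)&\le CB&&\text{for a.e. }t\in[0,T],\label{eq:noise1}\\
\norm{K\mu_t-f}_n^2&\le C\frac{\delta^2N}n=CB^2N^{-1-\frac3d}&&\text{for a.e. }t\in[T/2,T].\label{eq:noise2}
\end{align}
Moreover, let the $x_i$ be independent samples from any distribution $\rho$ on the unit ball, independent of the noise, and let $\alpha\in(0,1)$. Then, with probability at least $1-2e^{-N}-\alpha$, we also have
\begin{equation}\label{eq:noise3}
\norm{K\mu_t-f}_{L^2(\rho)}^2\le C\frac{\delta^2N}n+\frac{CB^2}\alpha\,n^{-\frac{d+3}{2d+3}}\qquad\text{for a.e. }t\in[T/2,T].
\end{equation}
This holds for every choice of $\mu_t$, including one with $N_t$ atoms.
\end{theorem}

For fixed $B$ and $\delta$, the bound \eqref{eq:noise3} has the order $n^{-(d+3)/(2d+3)}$ of the minimax lower bound (Parhi \& Nowak, 2023; Yang \& Zhou, 2024). By the lower bound of Siegel and Xu (2024), networks of bounded norm cannot reach this accuracy on the whole Barron ball with a smaller power of $n$ as their width.

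Observe that \eqref{eq:empirical} is \eqref{eq:flow} for the measure $\rho_n$, with
\[
W(\omega)=\frac1{\sqrt n}\sum_{i=1}^n\gamma_i\sigma_\omega(x_i),\qquad S(t)=st,\qquad s=\frac\delta{\sqrt n}.
\]
We first control the error caused by sampling, using the offset symmetrisation of Liang et al.\ (2015).

\begin{lemma}\label{lem:sampling}
If the $x_i$ are independent samples from $\rho$, then
\[
\E\sup_{J(\nu)\le1}\big(\norm{K\nu}^2_{L^2(\rho)}-3\norm{K\nu}_n^2\big)\le Cn^{-\frac{d+3}{2d+3}} .
\]
\end{lemma}
\begin{proof}
All suprema run over $g=K\nu$ with $J(\nu)\le1$. These functions satisfy $|g|\le\sqrt2$ on the ball. Let $(x_i')$ be an independent copy of the sample and $(\epsilon_i)$ independent random signs. The expectation in the statement is at most
\begin{align*}
&\E\sup\frac1n\sum_i\Big[2\big(g(x_i')^2-g(x_i)^2\big)-\big(g(x_i')^2+g(x_i)^2\big)\Big]&&\text{Jensen}\\
&\quad\le2\,\E\sup\Big[\frac2n\sum_i\epsilon_ig(x_i)^2-\norm g_n^2\Big]&&\text{symmetrisation}\\
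&\quad\le2\,\E\sup\Big[\frac Cn\sum_i\gamma_ig(x_i)^2-\norm g_n^2\Big]&&\text{Jensen}\\
&\quad\le2\,\E\sup\Big[\frac C{\sqrt n}\ip W\nu-\norm g_n^2\Big].&&\text{Proposition~\ref{prop:sf}}
\end{align*}
The last step is taken conditionally on the sample and uses $|g^2-\tilde g^2|\le2\sqrt2\,|g-\tilde g|$.

Fix $\lambda\in(0,1]$ and let $m$ be the least number for which $\EC(\lambda,m)$ holds. Then $\ip W\nu\le\lambda+\sqrt m\norm g_n$, so the last supremum is at most $C\lambda/\sqrt n+Cm/n$. By \eqref{eq:event} and Lemma~\ref{lem:smallball}, applied to $\rho_n$, we have $\E m\le C\lambda^{-2d/3}$. Choose $\lambda=n^{-3/(4d+6)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:noise}]
Let $\beta=\frac3{2d}$ and $\lambda=N^{-\beta}$. Then $N\ge1$, $B=sN^{1+\beta}$ and $\lambda sT=\frac14$. By Lemma~\ref{lem:smallball} and \eqref{eq:event}, there is an $m\le CN$ such that $\EC(\lambda,m)$ has probability at least $1-e^{-N}$. We work on this event.

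For every horizon $T'\le T$,
\[
B_{T'}+\frac{S(T')^2m}{T'}\le B+s^2Tm\le CB,\qquad\frac{\lambda T'B_{T'}}{S(T')}\le\frac{\lambda B}s=N .
\]
So \eqref{eq:error} gives the norm bound in \eqref{eq:noise1}. It also gives \eqref{eq:noise2}, since $B/T=4s^2N$.

Next, $|L_{\rho_n}f|\le2B$ and $s|W|\le s(\lambda V+\sqrt{2m})\le CBV$. Hence $\mu_t=0$ up to time $t_*=c/B$. As $T/t_*\le CN^{1+2\beta}$, at most $C\log(2N)$ intervals of the form $[T'/2,T']$ with $T'\le T$ are needed to cover $[t_*,T]$. Apply \eqref{eq:width} on each of them with $\kappa=C'N$. For a large enough constant $C'$, the exceptional events have total probability at most $e^{-N}$. This proves \eqref{eq:noise1}.

By Lemma~\ref{lem:sampling}, Markov's inequality and homogeneity, with probability at least $1-\alpha$,
\[
\norm{K\nu}_{L^2(\rho)}^2\le3\norm{K\nu}_n^2+\frac C\alpha J(\nu)^2n^{-\frac{d+3}{2d+3}}\qquad\text{for all }\nu\in\MC(\Omega).
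\]
Taking $\nu=\mu_t-\mu^\dagger$ proves \eqref{eq:noise3}.
\end{proof}

\section{Discussion}
We have bounded the number of neurons of the inverse scale space flow for general Barron functions. The convex regulariser alone does not make the flow sparse, but together with a Gaussian perturbation it does. A random initial condition gives the Monte Carlo rate. An annealed perturbation gives the optimal rate with an almost minimal norm. For noisy samples, the stopping time that gives the minimax error also keeps the width at its optimal order.

The width bounds do not deteriorate when the data or the parameter grid are refined. Theorem~\ref{th:main} applies to any finite subset of $\Omega$, with $B_T$ computed on that subset, and neither $M$ nor $\varphi$ increases under such a restriction. The size of the grid and the size of the network are therefore separate quantities.

Our results concern the size of the network and not the cost of computing it. Following the flow still requires locating the points where $|p_t|$ reaches $V$. This is a nonconvex problem over $\Omega$, as it is for greedy and conditional gradient methods. The question of Heeringa et al.\ is thus answered in the sense that no auxiliary sparse problem is needed, and we make no claim of a running time polynomial in $d$.

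Two further limitations remain. Lemma~\ref{lem:count} uses the Gaussian density, so it does not cover discrete label noise. The contraction \eqref{eq:contraction} relies on convexity, and we do not know an analogue for Bregman training of deep networks.

\section*{References}
\begingroup\small\setlength{\parskip}{2pt}

Adler, R. J., \& Taylor, J. E. (2007). \emph{Random fields and geometry}. Springer.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res., 18}.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inf. Theory, 39}.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math., 30}.

Boyer, C., Chambolle, A., De Castro, Y., Duval, V., de Gournay, F., \& Weiss, P. (2019). On representer theorems and convex regularization. \emph{SIAM J. Optim., 29}.

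Bredies, K., \& Carioni, M. (2020). Sparsity of solutions for variational inverse problems with finite-dimensional data. \emph{Calc. Var. Partial Differential Equations, 59}.

Brezis, H. (1973). \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland.

Bungert, L., Roith, T., Tenbrinck, D., \& Burger, M. (2022). A Bregman learning framework for sparse neural networks. \emph{J. Mach. Learn. Res., 23}.

Burger, M., Gilboa, G., Osher, S., \& Xu, J. (2006). Nonlinear inverse scale space methods. \emph{Commun. Math. Sci., 4}.

Burger, M., Resmerita, E., \& He, L. (2007). Error estimation for Bregman iterations and inverse scale space methods in image restoration. \emph{Computing, 81}.

Chazelle, B., \& Friedman, J. (1990). A deterministic view of random sampling and its use in geometry. \emph{Combinatorica, 10}.

Del Grande, L., Brune, C., \& Carioni, M. (2026). A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785.

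Duval, V., \& Peyr\'e, G. (2015). Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math., 15}.

Heeringa, T. J., Roith, T., Brune, C., \& Burger, M. (2023). Learning a sparse representation of Barron functions with the inverse scale space flow. arXiv:2312.02671.

Kuelbs, J., \& Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal., 116}.

Ledoux, M. (1996). Isoperimetry and Gaussian analysis. \emph{Lecture Notes in Math., 1648}. Springer.

Li, W. V., \& Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. \emph{Ann. Probab., 27}.

Liang, T., Rakhlin, A., \& Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. \emph{Conference on Learning Theory}.

Matou\v{s}ek, J. (1991). Cutting hyperplane arrangements. \emph{Discrete Comput. Geom., 6}.

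Matou\v{s}ek, J. (1996). Improved upper bounds for approximation by zonotopes. \emph{Acta Math., 177}.

Meyer, M., \& Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist., 28}.

Osher, S., Burger, M., Goldfarb, D., Xu, J., \& Yin, W. (2005). An iterative regularization method for total variation-based image restoration. \emph{Multiscale Model. Simul., 4}.

Osher, S., Ruan, F., Xiong, J., Yao, Y., \& Yin, W. (2016). Sparse recovery via differential inclusions. \emph{Appl. Comput. Harmon. Anal., 41}.

Pajor, A., \& Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc., 97}.

Parhi, R., \& Nowak, R. D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE Trans. Inf. Theory, 69}.

Pieper, K., \& Petrosyan, A. (2022). Nonconvex regularization for sparse neural networks. \emph{Appl. Comput. Harmon. Anal., 61}.

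Poon, C., \& Peyr\'e, G. (2019). Degrees of freedom for off-the-grid sparse estimation. arXiv:1911.03577.

\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc., 62}.

Siegel, J. W. (2025). Optimal approximation of zonoids and uniform approximation by shallow neural networks. \emph{Constr. Approx.}

Siegel, J. W., \& Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. \emph{IEEE Trans. Inf. Theory, 68}.

Siegel, J. W., \& Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math., 24}.

Tomczak-Jaegermann, N. (1987). Dualit\'e des nombres d'entropie pour des op\'erateurs \`a valeurs dans un espace de Hilbert. \emph{C. R. Acad. Sci. Paris, 305}.

Va\v{s}kevi\v{c}ius, T., Kanade, V., \& Rebeschini, P. (2020). The statistical complexity of early-stopped mirror descent. arXiv:2002.00189.

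Wegel, T., Kur, G., \& Rebeschini, P. (2025). Sharp risk bounds for early-stopping in Gaussian linear regression. arXiv:2503.03426.

Yang, Y., \& Zhou, D.-X. (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. \emph{J. Mach. Learn. Res., 25}.

Zou, H., Hastie, T., \& Tibshirani, R. (2007). On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist., 35}.

\endgroup
\end{document}
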